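# Lower and Upper Bounds for Least-Dependency Constrained Spanning Trees on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The Least-Dependency Constrained Spanning Tree Problem is known to be NP-complete on several specially built families of graphs. We bound its complexity on every connected graph G. Suppose G has n vertices and τ spanning trees, and let α = min{n, log τ}. The weighted problem can be solved in time $2^{O(\alpha)}$ times a polynomial. Conversely, for an absolute constant c > 0, any 3-SAT formula with at most cα clauses can be encoded in polynomial time by dependencies on G itself. Both results extend, with a suitable α, to every bound on the size of the dependency sets; for size one, the encoding uses weights. We also prove, unconditionally, that monotone formulas for the problem on G need size $2^{\Omega(\alpha)}$. Hence a class of simple graphs admits monotone formulas of polynomial size if, and only if, its members have polynomially many spanning trees.*

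## 1. Introduction

Dependencies between edges make it hard to find a spanning tree, even in very simple graphs. This was shown in [Viana and Campêlo] for chordal cacti and planar bipartite graphs, along with a polynomial algorithm for dependency arborescences shaped like caterpillars. Inapproximability results followed in [Viana and Campêlo 2020]. The closest work to ours is [Viana et al. 2021], which gives a linear-size reduction from 3-SAT to certain outerplanar graphs and an algorithm exponential in the number of edges. Each of these reductions builds a graph to suit its input. We ask how much hardness remains when the graph is prescribed.

Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ vertices and $m$ edges, possibly parallel. Let $D$ be a loopless digraph on $E$. The *dependencies* of an edge are its in-neighbors in $D$, and an edge without dependencies is a *source*. An edge set *satisfies* $e$ if $e$ is a source or the set contains a dependency of $e$. A spanning tree is *feasible* if it satisfies all its edges. L-DCST$(G,D)$ asks whether a feasible tree exists, and L-DCMST$(G,D,w)$ asks for one of minimum rational weight $w$.

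For $X\subseteq E$, let $r(X)$ be the size and $\tau(X)$ the number of the maximal forests in $X$. Write $\tau(G)=\tau(E)$. Let $\tau_\Delta(G)$ be the maximum of $\tau(U)$ over all unions $U$ of at most $\Delta$ spanning trees. Let $d(G)$ be the maximum of $|T\setminus T'|$ over spanning trees $T,T'$, a parameter studied in [Kishi and Kajitani 1969]. With logarithms in base 2, define

$$\alpha_1(G)=d(G),\qquad \alpha_\Delta(G)=\min\{n,\log\tau_\Delta(G)\}\quad(\Delta\ge2).$$

We read $\Delta=\infty$ as $\Delta=m$, so $\alpha_\infty(G)=\min\{n,\log\tau(G)\}$.

For every $G$ and $\Delta$, we prove the following about digraphs of in-degree at most $\Delta$. All constants are absolute, and $O^*$ hides factors polynomial in the input length.

- Any 3-SAT formula with at most $10^{-6}\alpha_\Delta(G)$ clauses can be encoded on $G$ in polynomial time. Weights are used only when $\Delta=1$ (Theorems 1 and 2).
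- L-DCMST on $G$ can be solved in time $O^*(2^{O(\alpha_\Delta(G))})$ (Theorem 4).

For example, a cactus made of $k$ cycles of length $\ell$ has $\alpha_1=k$ and $\alpha_2=k\log\ell$. The complete graph has $\alpha_\infty=\Theta(n)$, although it has $n^{n-2}$ spanning trees. Attaching $k^2$ pendant edges to $K_k$ gives $\alpha_\Delta=\Theta(k\log\Delta)$ for $2\le\Delta\le k/2$.

We do not assume the Exponential Time Hypothesis, since recent preprints report subexponential algorithms that contradict it [Hajiaghayi and Mittal 2026, Kundu et al. 2026]. Accordingly, we do not exclude time $O^*(2^{o(\alpha_\Delta)})$. Under a weaker hypothesis, we exclude time $O^*(2^{O(\alpha_\Delta^{1-\varepsilon})})$ on suitably constructible graph sequences (Corollary 2). For monotone formulas, the bound $2^{\Omega(\alpha_\infty)}$ needs no hypothesis. On graphs with $O(n)$ edges, it shows that trying all spanning trees is optimal in that model up to a polynomial (Theorem 3 and Corollary 3).

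The aim of proving a lower bound for each prescribed graph follows [Marx 2010]. For background on graphs and matroids, see [Schrijver 2003].

## 2. NP-completeness and lower bounds

We first locate many independent choices among the spanning trees of $G$, and then encode a formula in these choices.

### 2.1. Independent choices

The matroid union theorem [Schrijver 2003, Chapter 42] states that the largest union $U=T_1\cup\dots\cup T_k$ of $k$ spanning trees has size
$$\min_{X\subseteq E}\big(|E\setminus X|+k\,r(X)\big).$$
The trees and a minimizer $X$ can be found in polynomial time. Put
$$Y=E\setminus X,\qquad \rho=r(X),\qquad \nu=|Y|-(n-1-\rho).$$
We call these data a *$k$-split* of $G$. Equality in the theorem forces $Y\subseteq U$, and forces the sets $T_i\cap X$ to be disjoint maximal forests of $X$. The number $\nu$ is the cyclomatic number of $G/X$. For $k=2$, we have $|U|=n-1+d(G)$, so
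$$d(G)=\rho+\nu. \tag{1}$$
The *trace* of a spanning tree $T$ is $T\cap Y$.

**Lemma 1** *In a $k$-split with $k\ge2$, every trace is the trace of a spanning tree contained in $U$. Moreover, $k^\rho\le\tau(U)$ and $\tau_k(G)\le\tau(U)^4$.*

*Proof.* A trace $P$ is a forest such that $(V,P\cup X)$ is connected. Since $U\cap X$ has the same components as $X$, edges of $U\cap X$ extend $P$ to a spanning tree.

Suppose $\rho>0$, and choose one vertex in each component of $(V,X)$. Delete their rows and columns from the Laplacian of $T_i\cap X$. This leaves a positive definite $\rho\times\rho$ matrix $L_i$ of determinant 1. By the matrix-tree theorem and Minkowski's determinant inequality,
$$\tau(U)\ge\tau(U\cap X)=\det\sum_iL_i\ge\Big(\sum_i(\det L_i)^{1/\rho}\Big)^\rho=k^\rho .$$
For $\rho=0$, this bound is trivial.

Any union of $k$ spanning trees has at most $k\rho$ edges in $X$. A tree inside it is determined by its trace and by at most $\rho$ of these edges. This gives at most $\tau(U)(\mathrm ek)^\rho\le\tau(U)k^{3\rho}\le\tau(U)^4$ trees. ∎

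A *cactus minor* of $G$ consists of disjoint edge sets $C,Z_1,\dots,Z_k$, where $C$ is a forest and the following holds. Deleting all other edges and contracting $C$ gives a connected graph whose blocks are the cycles $Z_1,\dots,Z_k$, each of length at least 2. A cycle of length 2 is a *digon*. We can shorten a cycle by moving some of its edges to $C$.

**Lemma 2** *A cactus minor consisting of at least $d(G)/180$ digons can be found in polynomial time.*

*Proof.* Let $d=d(G)\ge1$, and take spanning trees $T,T'$ with $|T\setminus T'|=d$. Contract their common edges and delete the edges in neither. The resulting graph $H$ has $d+1$ vertices and is the disjoint union of two spanning trees. Let $p$ be its number of parallel pairs, and $q$ its number of vertices of degree at most 3.

Suppose $p\ge d/30$. Each parallel pair has one edge in each tree. Keeping these pairs and contracting the rest of the first tree gives $p$ digons. We may therefore assume $p<d/30$, which implies $d\ge2$.

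We claim that $H$ has a spanning tree with at least $d/60$ leaves. A vertex of degree at most 3 is a leaf of one of the two trees, so the claim holds if $q\ge d/30$. Suppose $q<d/30$. The degrees are at least 2 and average less than 4, so
$$\sum_{\deg v\ge5}(\deg v+1)\le6\sum_{\deg v\ge5}(\deg v-4)\le12q .$$
Thus at least $d+1-13q-2p>d/2$ vertices have degree 4, four distinct neighbors, and no neighbor of larger degree. Each has at most 17 vertices within distance 2. Greedily choose at least $d/34$ of them with disjoint closed neighborhoods. Their stars extend to a spanning tree, which has at least $d/17$ leaves. This proves the claim.

For each leaf $v$ of this tree, choose a non-tree edge from $v$ to some vertex $g(v)$. The chosen edges form a graph with at most one cycle per component, which is 3-colorable. Hence there is a set $I$ of at least $d/180$ leaves with $g(I)\cap I=\emptyset$. Contract the subtree on the vertices outside $I$. Each $v\in I$ then gives a digon, formed by its tree edge and its chosen edge. ∎

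**Lemma 3** *Given a 2-split, one can find in polynomial time a cactus minor with at most $\nu$ cycles such that there are at most $8^\nu L$ traces, where $L$ is the product of the cycle lengths.*

*Proof.* If $\nu=0$, the only trace is $Y$. Otherwise, repeatedly remove vertices of degree 1 from $G/X$. What remains is a subdivision of a connected multigraph $H$ that is a single loop or has minimum degree at least 3. Its cyclomatic number is $\nu$, so $H$ has at most $3\nu$ edges. Call the subdivided edges *threads*.

Take a minimum spanning tree of $H$ with respect to thread length. It maximizes the product $L$ of the lengths of the $\nu$ threads outside the tree. Contract a maximal forest of $X$, the removed pendant edges, and the threads of the tree. After deleting loops, we have a cactus minor with product $L$.

A trace connects $G/X$. So it contains the removed pendant edges and misses at most one edge per thread. The threads it breaks all lie outside some spanning tree of $H$. There are at most $2^{3\nu}$ sets of broken threads, and each accounts for at most $L$ traces. ∎

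The next lemma carries out the deletions and contractions using dependencies alone.

**Lemma 4** *Take a cactus minor with $k\ge2$ cycles, and an edge $b\in Z_1$. There is a digraph $D_0$ on $E$, of in-degree at most 1 and with no arc entering $Z_3\cup\dots\cup Z_k$, with the following property. Its feasible trees are exactly the sets obtained from $C\cup Z_1\cup\dots\cup Z_k$ by omitting $b$ and one edge from each of $Z_2,\dots,Z_k$.*

*Proof.* Arrange $C\cup(Z_1\setminus\{b\})$ in a directed path, ending at an edge $a$. Add arcs from $a$ to $b$ and to all edges of $Z_2$. Add arcs from $b$ to all edges outside $C\cup Z_1\cup\dots\cup Z_k$.

A feasible tree containing $b$ would contain $C\cup Z_1$, and hence a cycle. So it avoids $b$ and the outside edges. By connectivity it meets $Z_2$, so it contains $a$ and all of $C$. It therefore omits exactly one edge of each cycle. Conversely, each listed set is a spanning tree that satisfies its edges. ∎

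### 2.2. The reductions

Let $\varphi$ be a formula with $N\ge1$ clauses, each with one to three literals. Consider a digraph $D$ on $E$ together with disjoint sets $Q_1,\dots,Q_N$ of non-source edges. We say that they *encode* $\varphi$ if, for every $J\subseteq\{1,\dots,N\}$, the following are equivalent:

- the clauses with index outside $J$ can be satisfied simultaneously;
- some spanning tree of $G$ satisfies all its edges outside $\bigcup_{j\in J}Q_j$.

Taking $J=\emptyset$ gives an ordinary reduction. The other sets $J$ are needed for Theorem 3.

**Lemma 5** *Let $\Delta\ge2$, $\alpha_\Delta(G)\ge400\log m$ and $N\le10^{-6}\alpha_\Delta(G)$. An encoding of $\varphi$ on $G$ with in-degree at most $\Delta$ can be built in polynomial time.*

*Proof.* As in [Tovey 1984], give each occurrence of a variable its own copy, and make the copies equal by a cycle of implications. The new formula has at most $3N$ variables and $4N$ clauses, and each variable occurs in at most three clauses. The added clauses never belong to $J$.

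Take $U$ from a $\Delta$-split of $G$, and set $\lambda=\min\{n,\log\tau(U)\}$. Lemma 1 gives $\lambda\ge\alpha_\Delta(G)/4$, so
$$\lambda\ge100\log m,\qquad \lambda\ge250000N.$$
From now on, $X,Y,\rho,\nu$ refer to a 2-split of $G'=(V,U)$, and $L$ is given by Lemma 3 for this split. Note that $|X|\le\Delta\rho$, and that cactus minors of $G'$ are cactus minors of $G$.

*Case 1: $d(G')\ge\lambda/100$.* Lemma 2 gives at least $\lambda/18000\ge7N+2$ digons. Apply Lemma 4, and assign a digon other than $Z_1,Z_2$ to each variable and each clause.

The two edges of a variable digon stand for its two literals, and the one in the tree is true. Write a clause as $l_1\vee l_2\vee l_3$, repeating literals if necessary. One edge of its digon depends on $l_1$ and $l_2$, and the other on $l_3$. A satisfied edge can be chosen in this digon exactly when the clause is true. Let $Q_j$ be the digon of clause $j$.

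*Case 2: $d(G')<\lambda/100$ and $\log L\ge\lambda/2$.* Order the cycles of Lemma 3 so that their lengths are $\ell_1\ge\dots\ge\ell_k$. By (1), $k<\lambda/100$. For even $i$ with $4\le i\le k$, put $s_i=\lfloor(\log\ell_i)/8\rfloor$. Since the lengths are sorted and at most $m$,
$$\sum_i s_i\ge\frac{\lambda/2-3\log m}{16}-\frac k2\ge0.02\lambda\ge4N.$$
Distribute the clauses into groups, with at most $s_i$ clauses in group $i$, and ignore empty groups.

A *label* of a group chooses, for each of its clauses, one of its literals or the symbol "skip". Group $i$ has between 2 and $4^{s_i}$ labels. Shorten $Z_i$ so that its edges correspond to these labels, and then apply Lemma 4. A tree *selects* the label of the edge that it omits from $Z_i$.

To forbid the selection of one label, or the joint selection of two, we use a *test*. It consists of two unused edges of an odd-indexed cycle, each depending on the one or two label edges concerned. The tree contains at least one edge of the test. So the test is violated exactly when all its labels are selected. For group $i$, place in $Z_{i-1}$:

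1. one test for each pair consisting of a label and a clause it skips;
2. one test for each label that chooses complementary literals;
3. one test for each pair of labels, from group $i$ and a later group, that choose complementary literals.

Write $s=s_i$. Group $i$ shares variables with at most $6s$ other groups, and each later group has at most $4^s$ labels. So there are at most
$$s4^s+4^s+6s16^s\le128^s$$
tests. They fit, because $2\cdot128^s\le256^s\le\ell_{i-1}$.

Let $Q_j$ consist of the edges of the tests of type 1 for clause $j$. The tests outside $\bigcup_{j\in J}Q_j$ are all passed exactly when the selected labels skip only clauses of $J$ and choose no complementary literals. Such labels exist exactly when the clauses outside $J$ can be satisfied.

*Case 3: $d(G')<\lambda/100$ and $\log L<\lambda/2$.* By (1), $\rho,\nu<\lambda/100$. Let $f$ be the number of forests in $X$. Lemma 3 gives $\tau(U)\le8^\nu Lf$, so $\log f>0.47\lambda$. It follows that $\rho\ge1$, $|X|>47\rho$ and $\Delta>47$.

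Hence $X$ contains a cycle $Z$ that avoids some maximal forest of $X$, and $|Z|\le\rho+1\le2\rho$. The set $X'=X\setminus Z$ has rank $\rho$, and
$$f\le2^{|Z|}\,2^\rho\,\tau(X')\le2^{3\rho}\tau(X').$$

Each block of $X'$ has an *st-numbering* [Even and Tarjan 1976]. This is an ordering $v_0,\dots,v_t$ of its vertices in which all but the first have an earlier neighbor and all but the last have a later one. Let $p_i$ and $q_i$ count the edges of the block from $v_i$ to earlier and to later vertices. The number of spanning trees of the block is at most
$$\prod_{i=1}^t(p_i+q_i)\le2^t\prod_{i=1}^tp_i\prod_{i=0}^{t-1}q_i.$$
Reverse the ordering if necessary so that the product of the $p_i$ is the larger one. For each $i\ge1$, form the class of edges from $v_i$ to earlier vertices.

Over all blocks, this partitions $X'$ into classes $B_1,\dots,B_\rho$. Any choice of one edge per class is a maximal forest of $X'$, and $\tau(X')\le2^\rho\prod_i|B_i|^2$. Therefore
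$$\sum_i\log|B_i|\ge(0.47\lambda-4\rho)/2\ge0.21\lambda.$$
Put $s_i=\lfloor\log\min\{|B_i|,\Delta/3\}\rfloor$. Then $\log|B_i|-s_i\le1+3|B_i|/\Delta$. Since $|X|\le\Delta\rho$,
$$\sum_is_i\ge0.21\lambda-4\rho\ge3N.$$
Distribute the variables into $\rho$ groups, with at most $s_i$ in group $i$. Choose $B_i'\subseteq B_i$ with one edge for each truth assignment of group $i$. An empty group has one assignment.

Let $F\subseteq Y$ complete a maximal forest of $X'$ to a spanning tree. Since $n\ge\lambda$, we have $|F|=n-1-\rho\ge\rho+4N$. Build $D$ as follows:

1. The edges of $Z$ form an oriented cycle, and every edge of $G$ outside $X\cup F$ depends on one fixed edge of $Z$.
2. For each $i$, a separate edge of $F$ has dependency set $B_i'$.
3. For each clause, a further edge of $F$ depends on those edges of $\bigcup_iB_i'$ whose assignments make one of its literals true. For clause $j$, this edge of $F$ forms $Q_j$.

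Every in-degree is at most $3\cdot\Delta/3=\Delta$. A tree obeying item 1 avoids $Z$, so it lies in $X'\cup F$. It therefore contains all of $F$ and exactly $\rho$ edges of $X'$. By item 2, it has exactly one edge in each $B_i'$. Conversely, every such choice, together with $F$, is a spanning tree obeying items 1 and 2. These trees correspond to the truth assignments, and item 3 checks the clauses. ∎

It remains to treat $N\le10^{-6}\alpha_\Delta(G)$ when $\alpha_\Delta(G)<400\log m$. Then $\varphi$ has at most $\log m$ variables, and we decide it directly. If it is satisfiable, we output the digraph without arcs. Otherwise, we output an oriented cycle through all of $E$. This is infeasible, because $\alpha_\Delta(G)>0$ means that $G$ is not a tree. We have proved the following.

**Theorem 1** *There is a polynomial algorithm that, given a connected graph $G$, an integer $\Delta\ge2$ and a 3-SAT formula with at most $10^{-6}\alpha_\Delta(G)$ clauses, builds a digraph $D$ of in-degree at most $\Delta$ such that L-DCST$(G,D)$ is feasible if, and only if, the formula is satisfiable.*

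Now let $\Delta=1$ and $N\le10^{-6}d(G)$. The standard reduction to Vertex Cover [Garey and Johnson 1979] turns $\varphi$ into a graph $\Gamma$ with at most $9N$ vertices and $9N$ edges. Apply Lemmas 2 and 4, and assign a digon other than $Z_1,Z_2$ to each vertex and each edge of $\Gamma$.

In the digon of a vertex $u$, one edge $e_u$ has weight 2. All other edges of $G$ have weight 1. In the digon of an edge $uv$, one edge depends on $e_u$ and the other on $e_v$. The sets $\{u:e_u\in T\}$ of feasible trees $T$ are then exactly the vertex covers of $\Gamma$. So the optimum is $n-1$ plus the size of a minimum vertex cover.

Finally, let the remaining sources in $Z_3,\dots,Z_k$ depend on the edge $a$ of Lemma 4, which lies in every feasible tree. This makes $D$ an arborescence whose underlying tree is a *lobster*: every vertex is within distance 2 of one path.

**Theorem 2** *There is a polynomial algorithm that, given a connected graph $G$ and a 3-SAT formula with $1\le N\le10^{-6}d(G)$ clauses, builds a lobster arborescence $D$, weights $w:E\to\{1,2\}$ and a number $W$ such that L-DCMST$(G,D,w)$ has optimum at most $W$ if, and only if, the formula is satisfiable.*

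The weights cannot be dropped unless P = NP. Indeed, $d(K_{2,t})=t-1$, and in a spanning tree of $K_{2,t}$ exactly one of the $t$ vertices keeps both its edges. Once that vertex is guessed, feasibility with in-degree at most 1 is an instance of 2-SAT.

**Corollary 1** *Let $\mathcal G$ be a class of connected simple graphs in which a member with $m-n\ge t$ can be built in time polynomial in $t$. On $\mathcal G$, L-DCST is NP-complete for in-degree at most 2, and L-DCMST is NP-hard for lobster arborescences.*

*Proof.* In a 2-split of a simple graph, $|X|\le\binom{\rho+1}2$. Hence $m-n+1=\nu+|X|-\rho\le d(G)^2$. The cactus minor of Lemma 2 lies in the union of two spanning trees, so $\alpha_2(G)\ge d(G)/180$. Apply Theorems 1 and 2 with $t=\Theta(N^2)$. ∎

In particular, the caterpillar case of [Viana and Campêlo] extends to lobsters on no such class, unless P = NP.

The hypothesis that satisfiability has *power index one* [Stearns and Hunt 1990] says that 3-SAT with $N$ clauses cannot be solved in time $2^{O(N^{1-\varepsilon})}$ for any $\varepsilon>0$.

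**Corollary 2** *Assume this hypothesis, and fix $\Delta\in\{1,2,\dots,\infty\}$ and $\delta\in(0,1)$. Let $G_1,G_2,\dots$ be connected graphs such that $G_t$ can be built in time $2^{O(t^{1-\delta})}$ and $t\le\alpha_\Delta(G_t)\le t^{1+o(1)}$ for large $t$. Then for no $\varepsilon>0$ can L-DCMST on these graphs, with in-degree at most $\Delta$, be solved in time $O^*(2^{O(\alpha_\Delta^{1-\varepsilon})})$. For $\Delta\ge2$, the same holds for L-DCST.*

*Proof.* Encode a formula with $N$ clauses on $G_t$, where $t=10^6N$. Such an algorithm would decide it in time $2^{O(N^{1-\delta}+N^{1-\varepsilon+o(1)})}$. ∎

### 2.3. An unconditional bound

For a fixed graph $G$, consider the monotone Boolean function
$$\Phi_G(x,y)=\bigvee_{T}\ \bigwedge_{e\in T}\Big(y_e\vee\bigvee_{e'\in T\setminus\{e\}}x_{e'e}\Big),$$
where $T$ ranges over the spanning trees. It decides L-DCST$(G,D)$ when $x$ indicates the arcs of $D$ and $y$ its sources. A *monotone formula* uses only $\wedge$ and $\vee$, and its size is its number of variable occurrences. The formula above has size at most $n^2\tau(G)$.

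We use a lower bound for the function CSP-SAT. Fix a finite alphabet and a list of sets of variables, called *scopes*. CSP-SAT has one input bit for each scope and each assignment to that scope, telling whether the assignment is allowed. Its value is 1 if some global assignment is allowed on every scope. By [Pitassi and Robere 2017], there are lists of $O(t)$ scopes of bounded size, over an alphabet of bounded size, for which CSP-SAT needs monotone formulas of size $2^{\Omega(t)}$.

**Theorem 3** *There is an absolute constant $\gamma>0$ such that, for every connected graph $G$, every monotone formula for $\Phi_G$ has size at least $\min\{2^n,\tau(G)\}^\gamma$.*

*Proof.* Let $\alpha=\alpha_\infty(G)$, and assume $\alpha>0$. Every edge lies in a spanning tree, so $\Phi_G$ depends on every $y_e$ and the size is at least $m\ge2$. This settles the cases where $\alpha<400\log m$ or $\alpha$ is below a fixed constant.

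Otherwise, take the function CSP-SAT above with parameter $t$. Represent each of its variables by a constant number of bits, using a surjection onto the alphabet. For each scope and each bit pattern on it, write a clause excluding that pattern. Split it into clauses of at most three literals using new variables. Attach the resulting clauses to the input bit that allows the corresponding assignment.

This gives a fixed formula $\varphi$ with $O(t)$ clauses. CSP-SAT equals 1 exactly when $\varphi$ becomes satisfiable after removing the clauses attached to input bits of value 1.

Choose $t=\Theta(\alpha)$ so that Lemma 5 encodes $\varphi$ by $D,Q_1,\dots,Q_N$. In $\Phi_G$, fix $x$ according to the arcs of $D$, and set $y_e=1$ for its sources. For $e\in Q_j$, replace $y_e$ by the input bit attached to clause $j$. Set every other $y_e$ to 0. By the definition of an encoding, the result computes CSP-SAT. These substitutions preserve monotonicity and do not increase size, so the size is $2^{\Omega(\alpha)}$. ∎

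**Corollary 3** *On a class of connected simple graphs, $\Phi_G$ has monotone formulas of size $n^{O(1)}$ if, and only if, $\tau(G)=n^{O(1)}$. On a class with $m=O(n)$, such as simple planar graphs or graphs of bounded degree, the minimum size lies between $\tau(G)^{\Omega(1)}$ and $n^2\tau(G)$.*

*Proof.* For the first claim, $2^{\gamma n}$ eventually exceeds any polynomial. For the second, $\log\tau(G)\le m=O(n)$. ∎

We do not determine the monotone formula size for dense graphs such as $K_n$.

## 3. Algorithms and polynomial cases

We now show that $\alpha_\Delta(G)$ also bounds the running time. The main tool is the method of representative families [Bodlaender et al. 2015, Fomin et al. 2016]. Lemma 6 is a direct application of it, close to the matroid-constrained subgraph algorithms of [Eiben et al. 2024]. The splits of Section 2 then reduce the dimension in which it is applied.

Assign a vector $a_e\in\mathbb F_2^r$ to each edge, and let $\omega(S)=\bigwedge_{e\in S}a_e$ in the exterior algebra of $\mathbb F_2^r$. This algebra is commutative and has dimension $2^r$. We have $\omega(S)\ne0$ exactly when the vectors of $S$ are independent. The product $\omega(S)\wedge\omega(S')$ equals $\omega(S\cup S')$ if the sets are disjoint, and is 0 otherwise. For families of sets, write
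$$\mathcal A\bullet\mathcal B=\{A\cup B: A\in\mathcal A,\ B\in\mathcal B,\ A\cap B=\emptyset\}.$$

A subfamily $\mathcal A'\subseteq\mathcal A$ *represents* $\mathcal A$ if, for each $S\in\mathcal A$, the vector $\omega(S)$ is spanned by the vectors $\omega(S')$ with $S'\in\mathcal A'$ and $w(S')\le w(S)$. Weights may be negative here. To *trim* a family, scan it by increasing weight, and keep a set when its vector is outside the span of those already kept. This leaves a representing family of at most $2^r$ sets.

Representation is transitive and is preserved by unions. By distributivity, it is also preserved by $\bullet$. So a recurrence with polynomially many of these operations can be evaluated, up to representation, in time $O^*(2^{O(r)})$ by trimming after each operation. For any linear functional $h$, representation preserves the minimum weight of a set with $h(\omega(S))=1$.

**Lemma 6** *Let $P$ be a forest that satisfies all its edges, let $X\subseteq E$, and let $r=n-1-|P|$. A lightest feasible tree $T$ with $P\subseteq T\subseteq P\cup X$, if one exists, can be found in time $O^*(2^{O(r)})$.*

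*Proof.* Let $a_e$ be the column of $e$ in the incidence matrix of $G/P$ over $\mathbb F_2$, with one row removed. Call $e\in X\setminus P$ *free* if $P$ satisfies it. We seek an $r$-set $S\subseteq X\setminus P$ with $\omega(S)\ne0$ in which every non-free edge has a dependency in $S$.

Work in the subdigraph induced by $X\setminus P$. A *piece* is the vertex set of an arborescence whose root is free or has an in-neighbor in that set. A set $S$ meets the dependency condition exactly when it is a disjoint union of pieces. Indeed, choose one dependency in $S$ for each non-free member. Each component of the chosen arcs is an arborescence with a free root, or an arborescence plus one arc entering its root. The converse is immediate.

Let $\mathcal A_j(u,v)$ be the family of $j$-sets that contain $v$ and are the vertex set of an arborescence rooted at $u$. Then $\mathcal A_1(u,u)=\{\{u\}\}$, and $\mathcal A_1(u,v)$ is empty for $v\ne u$. Removing an arc that leaves the root gives, for $j\ge2$,
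$$\mathcal A_j(u,v)=\bigcup_{\text{arcs }(u,z)}\ \bigcup_{0<i<j}\Big[\big(\mathcal A_i(u,v)\bullet\mathcal A_{j-i}(z,z)\big)\cup\big(\mathcal A_i(u,u)\bullet\mathcal A_{j-i}(z,v)\big)\Big].$$
The family $\mathcal P_j$ of pieces of size $j$ is the union of the $\mathcal A_j(u,u)$ with $u$ free and the $\mathcal A_j(u,v)$ with $(v,u)$ an arc. Put $\mathcal B_0=\{\emptyset\}$ and $\mathcal B_j=\bigcup_{0\le i<j}\mathcal B_i\bullet\mathcal P_{j-i}$.

Compute a family representing $\mathcal B_r$. For an $r$-set, $\omega(S)\ne0$ means that its coefficient of top degree is 1, and this coefficient is a linear functional. So the family contains an optimal $S$, if there is one. ∎

**Theorem 4** *If $D$ has in-degree at most $\Delta$, then L-DCMST$(G,D,w)$ can be solved deterministically in time $O^*(2^{O(\alpha_\Delta(G))})$. The constants do not depend on $\Delta$.*

*Proof.* First, let $\Delta\ge2$. Lemma 6 with $P=\emptyset$ and $X=E$ takes time $O^*(2^{O(n)})$. We run it in parallel with the following algorithm.

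Compute a $\Delta$-split, and list the spanning trees inside $U$ in polynomial time per tree [Read and Tarjan 1975]. By Lemma 1, this yields every trace. Start with $P$ equal to a trace. While $P$ has an edge that it does not satisfy, fix one such edge and branch on adding one of its dependencies in $X$. Discard any branch that creates a cycle. When $P$ satisfies all its edges, apply Lemma 6.

Every feasible tree $T$ follows some branch from its own trace, and so has $P\subseteq T\subseteq P\cup X$ in some application of the lemma. The branching has degree at most $\Delta$ and depth at most $\rho$. A trace has at least $n-1-\rho$ edges, so $r\le\rho$ in every application. By Lemma 1, the total time is
$$O^*\big(\tau(U)\,\Delta^\rho\,2^{O(\rho)}\big)=O^*\big(\tau(U)^{O(1)}\big).$$
Since $\tau(U)\le\tau_\Delta(G)$, the faster of the two algorithms meets the bound.

Now let $\Delta=1$, and compute a 2-split. Take the incidence matrix of $G$ over $\mathbb F_2$, with one row removed and the columns of $X$ first. Row operations bring it to the form
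$$\begin{pmatrix}M&M'\\0&M''\end{pmatrix},$$
where $M$ has $\rho$ rows. The kernel of $M''$ has dimension $\nu$. Let the columns of a $|Y|\times\nu$ matrix $K$ be a basis of this kernel.

For $I\subseteq X$ and $R\subseteq Y$, let $M_I$ and $K_R$ consist of the corresponding columns of $M$ and rows of $K$. The linear relations among the edges of $I\cup(Y\setminus R)$ correspond bijectively to the kernel of
$$\begin{pmatrix}M_I&M'K\\0&K_R\end{pmatrix}.$$
So $I\cup(Y\setminus R)$ is a spanning tree exactly when this matrix is square and has determinant 1.

For $e\in X$, let $a_e$ be its column of $M$ followed by $\nu$ zeros. For $e\in Y$, let $a_e$ be $\rho$ zeros followed by its row of $K$. By (1), these vectors have dimension $d(G)$. For fixed $|I|$ and $|R|$, the determinant is multilinear and alternating in the columns of $M_I$, and also in the rows of $K_R$. It is therefore a linear function of $\omega(I\cup R)$. Different pairs $(|I|,|R|)$ use different direct summands of the exterior algebra. Hence there is a single linear functional $h$ such that the symmetric difference $S\,\triangle\,Y$ is a spanning tree exactly when $h(\omega(S))=1$.

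Negate the weights on $Y$. The original weight of $S\,\triangle\,Y$ is then a constant plus the new weight of $S$.

As $D$ has in-degree at most 1, a feasible tree contains all or none of each oriented cycle of $D$. Shrink these cycles. This gives a union of arborescences whose nodes are sets of edges, and a node can be chosen only if its parent is. For a node $v$ with children $u_1,\dots,u_k$, let $E_v$ be the set of edges in its subtree, and put
$$\mathcal S_v=\{E_v\cap Y\}\ \cup\ \big(\{v\cap X\}\bullet\mathcal S_{u_1}\bullet\dots\bullet\mathcal S_{u_k}\big).$$
The two terms correspond to omitting $v$ and choosing $v$. The $\bullet$-product over all roots consists of the sets $S$ for which $S\,\triangle\,Y$ satisfies all its edges.

Compute a representing family of this product in time $O^*(2^{O(d(G))})$, and test which of its members give spanning trees. Because $h$ is linear, an optimal tree is among them whenever a feasible tree exists. ∎

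In particular, L-DCMST with in-degree at most $\Delta$ is polynomial whenever $\alpha_\Delta(G)=O(\log m)$. For $\Delta=1$, this covers all graphs with $O(\log m)$ more edges than a tree, with any number of arborescences and oriented cycles in $D$.

## References

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243:86–111.

Eiben, E., Koana, T., and Wahlström, M. (2024). Determinantal sieving. In *Proc. SODA*. arXiv:2304.02091.

Even, S. and Tarjan, R. E. (1976). Computing an st-numbering. *Theoretical Computer Science*, 2(3):339–344.

Fomin, F. V., Lokshtanov, D., Panolan, F., and Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), article 29.

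Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

Hajiaghayi, M. and Mittal, D. (2026). Weighted Steiner tree in subexponential time. arXiv:2612.02338.

Kishi, G. and Kajitani, Y. (1969). Maximally distant trees and principal partition of a linear graph. *IEEE Transactions on Circuit Theory*, 16(3):323–330.

Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. (2026). After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, 6:85–112.

Pitassi, T. and Robere, R. (2017). Strongly exponential lower bounds for monotone computation. In *Proc. STOC*, pages 1246–1255.

Read, R. C. and Tarjan, R. E. (1975). Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks*, 5(3):237–252.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

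Stearns, R. E. and Hunt III, H. B. (1990). Power indices and easier hard problems. *Mathematical Systems Theory*, 23:209–225.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1):85–89.

Viana, L. A. and Campêlo, M. The least-dependency constrained spanning tree problem. Short paper, Universidade Federal do Ceará.

Viana, L. A. and Campêlo, M. (2020). Two dependency constrained spanning tree problems. *International Transactions in Operational Research*, 27(2):867–898.

Viana, L. A., Campêlo, M., Sau, I., and Silva, A. (2021). A unifying model for locally constrained spanning tree problems. *Journal of Combinatorial Optimization*, 42(1):125–150.
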